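# Recoverable Robust Submodular Maximization with Commitment: One Half and Beyond for Any Number of Deletions

Claude

*Autonomous unpublished manuscript*

We study the maximization of a monotone submodular function in a game against an adversary. We choose at most $k$ elements, and the adversary inspects them and deletes at most $w$ elements of the ground set. We then keep the survivors and may replace each element that we lost. A constant approximation factor was known for $w=O(k/\log^2k)$, namely $0.108$, and Münch, Raach, and de Vries asked whether one exists for larger $w$.

We give a deterministic polynomial-time algorithm with approximation factor $\frac12$ for all $k$ and $w$. For functions of curvature $c$, its factor is $\frac1{1+c}$. We prove that $\frac12$ is optimal among deterministic algorithms with polynomially many value queries. We then pass this barrier with a randomized polynomial-time algorithm that has factor $0.505$ for all $k$ and $w$, even though the adversary sees the sampled solution before deleting.

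Keywords: *Recoverable robust optimization, submodular maximization, adaptive adversary, approximation, query complexity.*

## 1. Introduction.

A set selected by maximizing a submodular function may owe most of its value to a few elements. If they fail, a few replacements need not repair the damage, because the other elements were chosen to complement the failed ones. Münch et al. (2025) formalized this situation as *recoverable robust submodular maximization under a cardinality constraint with commitment* (RSMC).

Throughout, $I$ is a set of $n$ elements, and $f\colon 2^I\to\mathbb R_{\ge0}$ is normalized, monotone increasing, submodular, and given by a value oracle. We write $X+i$ for $X\cup\{i\}$ and $f(i|X)$ for $f(X+i)-f(X)$. Like Münch et al., we assume $f(i)>0$ for all $i$. The *curvature* of $f$ is the least $c\in[0,1]$ such that $f(i|X)\ge(1-c)f(i)$ whenever $i\notin X$.

**Definition 1.** *An RSMC-instance is a tuple $(I,f,k,w)$ with $1\le w\le k\le n$. An algorithm first chooses an **initial solution** $S\subseteq I$ with $|S|\le k$. It then receives a **deletion set** $D\subseteq I$ with $|D|\le w$ and chooses a **second-stage solution** $R\subseteq I\setminus(S\cup D)$ with $|R|\le|S\cap D|$. The **ultimate solution** is $Z=(S\setminus D)\cup R$, and the optimal value is*
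$$\mathrm{OPT}:=\max_S\ \min_D\ \max_R\ f((S\setminus D)\cup R).$$

**Definition 2.** *An algorithm has **approximation factor** at least $\alpha$ if $\mathbb E[\min_D f(Z)]\ge\alpha\,\mathrm{OPT}$ on every instance.*

The minimum is inside the expectation, so $D$ may depend on the realized initial solution. Most of our guarantees hold against a stronger benchmark.

**Definition 3.** *The **hindsight optimum** of $D\subseteq I$ is $V(D):=\max\{f(T): T\subseteq I\setminus D,\ |T|\le k\}$.*

Every ultimate solution for $D$ is feasible in this maximum. Hence, as in Münch et al. (2025, Theorem 1),
$$\mathrm{OPT}\le V(D)\quad\text{whenever }|D|\le w.\tag{1}$$

### 1.1. Results.

First, we give a deterministic algorithm whose ultimate solution satisfies
$$f(Z)\ge\frac{V(D)}{1+c}\ge\frac{V(D)}2$$
for every $D\subseteq I$ (Theorem 1). The algorithm knows neither $w$ nor $c$. This answers the open question of Münch et al. (2025).

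Second, we show that a deterministic algorithm needs superpolynomially many queries to guarantee any constant above $\frac12$ (Theorem 2). The obstruction occurs only when $w/k$ tends to zero: with $t=\min\{w,\lfloor k/2\rfloor\}/k$, the factor $\frac12+\frac{t^2}{18}$ is attainable deterministically (Theorem 3).

Finally, we give a randomized polynomial-time algorithm with factor $0.505$ for all $k$ and $w$ (Theorem 4). Randomization therefore provably helps for RSMC.

### 1.2. Related work.

Recoverable robustness with commitment is due to Hommelsheim et al. (2023). The closest work to ours is Münch et al. (2025), whose guarantees for general submodular functions are, to our knowledge, the best previous ones for RSMC.

| Deletions | Münch et al. (2025) | Here, deterministic | Here, randomized |
|---|---|---|---|
| $w=1$ | $1/3$ | $1/2$ | $0.505$ |
| $w$ up to order $k/\log^2k$ | $0.108$ | $1/2$ | $0.505$ |
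| any $w$ | open | $1/2$ (optimal) | $0.505$ |
| any $w$, curvature $c$ | $\min\{0.316,\ 0.393(1-c)\}$ | $1/(1+c)$ | |

The problem without a second stage goes back to Krause et al. (2008). For that problem, Orlin et al. (2018) obtain $1-e^{-1}-\varepsilon$ for constant $w$ and asymptotically $0.387$ for $w=o(\sqrt k)$. Bogunovic et al. (2017) extend the latter factor to $w=o(k/\log^3k)$. Both papers build a protective block before the rest of the solution, as we do in Section 5.

Two ideas come from consistent submodular maximization. Dütting et al. (2025) describe a "perfect alignment" example, in which a newly arriving element makes a deterministic choice redundant. Our hard instance combines it with a hidden-set construction in the style of Svitkina and Fleischer (2011). Dütting et al. also overcome alignment by sampling from an oversized greedy solution, and Fu et al. (2026) refine this by always keeping a prefix. Our randomized algorithm uses the same principle. Their guarantees concern a future that is fixed before the sampling, whereas ours must hold for all deletion sets at once.

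The fully dynamic $(\frac12-\varepsilon)$-approximation of Dütting et al. (2026) also assumes an oblivious adversary. Moreover, it discards surviving elements, which commitment forbids.

The weights in Section 2 are points of the polymatroid of $f$, and the residual function is a standard construction from that theory (Edmonds 1970). For running times, we use that a submodular function can be minimized in strongly polynomial time (Schrijver 2000).

### 1.3. Brief outline.

Section 2 describes the second stage and our basic tool. Section 3 presents the deterministic algorithm, and Section 4 proves that its factor is optimal. Section 5 goes beyond $\frac12$. The running-time proofs are in the Appendix.

## 2. Greedy recovery and admissible weights.

### 2.1. A greedy second stage.

Our initial solutions are all completed by the greedy rule of Nemhauser et al. (1978).

**Algorithm 1:**

*Input:* An initial solution $S$ and a set $D\subseteq I$. *Output:* An ultimate solution.

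1. Set $Z\leftarrow S\setminus D$.
2. Repeat $|S\cap D|$ times, stopping early if $Z=I\setminus D$: add to $Z$ an element $i\in I\setminus(Z\cup D)$ that maximizes $f(i|Z)$.
3. Return $Z$.

Whenever the initial solution $S$ and the set $D$ are fixed, we write
$$A:=S\setminus D,\qquad d:=|S\cap D|,\qquad \delta:=d/k,\qquad V:=V(D),\qquad \Gamma:=V-f(A).$$
Further, $T$ denotes a set attaining $V(D)$, and $Z$ is the output of Algorithm 1. Notice that $T\cap S\subseteq A$.

**Lemma 1.** *We have $V-f(Z)\le e^{-\delta}\,\Gamma$.*

*Proof.* If the algorithm stops early, then $f(Z)=V$. Otherwise, the current set $Z'$ in each step satisfies $V\le f(Z')+\sum_{i\in T\setminus Z'}f(i|Z')$. Each step therefore closes at least a $1/k$ fraction of the gap to $V$. □

We combine Lemma 1 with the inequality
$$e^{-\delta}(a+b\delta)\le b\,e^{a/b-1}\qquad(b>0),\tag{2}$$
which follows from $x\le e^{x-1}$ at $x=a/b+\delta$.

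### 2.2. Admissible weights.

For a vector $y$ and a set $B$, let $y(B):=\sum_{i\in B}y_i$.

**Definition 4.** *Let $S\subseteq I$ and $y\in\mathbb R^S_{\ge0}$. The pair $(S,y)$ is **admissible** if $y(B)\le f(B)$ for all $B\subseteq S$. Its **residual function** is*
$$h(X):=\min_{B\subseteq S}\big(f(B\cup X)-y(B)\big),\qquad X\subseteq I\setminus S.$$
*An admissible pair is **$\tau$-saturated** if $h(i)\le\tau$ for all $i\in I\setminus S$.*

Admissibility bounds the value of the survivors from below. The residual function bounds what outside elements can add to the survivors. In this second bound, a deleted element costs only its weight, however valuable it was.

**Lemma 2.** *Let $(S,y)$ be admissible with residual function $h$.*

*(a) The function $h$ is normalized, monotone increasing, and submodular. In particular, $h(X)\le\tau|X|$ if the pair is $\tau$-saturated.*

*(b) For all $U\subseteq S$ and $X\subseteq I\setminus S$, there is $B\subseteq S$ with*
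$$f(U\cup B\cup X)\le f(U)+y(B\setminus U)+h(X).\tag{3}$$
*Consequently,*
$$f(U\cup X)\le f(U)+y(S\setminus U)+h(X).\tag{4}$$

*Proof.* Admissibility gives $h(\emptyset)=0$, and monotonicity is inherited from $f$. Let $B$ and $B'$ attain $h(X)$ and $h(X')$. Use $B\cup B'$ as a candidate for $h(X\cup X')$ and $B\cap B'$ as a candidate for $h(X\cap X')$. Submodularity of $f$ then gives $h(X\cup X')+h(X\cap X')\le h(X)+h(X')$.

For (b), let $B$ attain $h(X)$. Then
$$f(U)+y(B)+h(X)=f(U)+f(B\cup X)\ge f(U\cup B\cup X)+f(U\cap B).$$
Since $f(U\cap B)\ge y(U\cap B)$, Inequality (3) follows. Inequality (4) follows from (3) by monotonicity. □

## 3. RSMC with arbitrarily many deletions.

We rate a candidate $i\notin S$ by the smallest average value of a subset of $S+i$ that contains it:
$$\sigma(i|S):=\min_{B\subseteq S}\frac{f(B+i)}{|B|+1}.$$
This score can be computed in polynomial time; see the Appendix.

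**Algorithm 2:**

*Input:* $I$, $f$, and $k$. *Output:* A set $S$ and a threshold $\tau$.

1. Set $S\leftarrow\emptyset$.
2. While $|S|<k$: choose $i\in I\setminus S$ maximizing $\sigma(i|S)$, set $\tau\leftarrow\sigma(i|S)$, and set $S\leftarrow S+i$.
3. Return $S$ and $\tau$.

**Theorem 1.** *Let $f$ have curvature $c$, and let the initial solution be computed by Algorithm 2. For every $D\subseteq I$, Algorithm 1 returns a set $Z$ with*
$$f(Z)\ge\frac{V(D)}{1+c}.$$
*In particular, the approximation factor is at least $\frac12$ for all $k$ and $w$.*

The proof rests on the following property.

**Lemma 3.** *Let $S$ and $\tau$ be returned by Algorithm 2. If every element of $S$ has weight $\tau$, the resulting pair is $\tau$-saturated.*

*Proof.* Scores do not increase as $S$ grows, so each chosen element had score at least $\tau$ when it was chosen. For a nonempty $B\subseteq S$, apply this to the element of $B$ inserted last. We obtain $f(B)\ge\tau|B|$.

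Every $i\notin S$ had score at most $\tau$ in the last iteration. Thus some $B\subseteq S$ satisfies $f(B+i)-\tau|B|\le\tau$, which gives $h(i)\le\tau$. □

*Proof of Theorem 1.* If Algorithm 1 stops early, then $f(Z)=V$. So assume $|Z|=k$. Let $\lambda$ be the marginal gain of its last step, with $\lambda=\infty$ if $d=0$. By submodularity, all $d$ gains are at least $\lambda$.

**Case 1:** Assume $\lambda<\tau$. By Lemma 3, $f(Z)\ge\tau(k-d)+\lambda d\ge\lambda k$, and $f(i)\ge\lambda$ for all $i\in Z$. Every $i\in T\setminus Z$ satisfies $f(i|Z)\le\lambda$. Therefore,
$$V+(1-c)\lambda|Z\setminus T|\le f(T\cup Z)\le f(Z)+\lambda|T\setminus Z|.$$
Since $|T\setminus Z|\le|Z\setminus T|\le k$, we obtain $V\le f(Z)+c\lambda k\le(1+c)f(Z)$.

**Case 2:** Assume $\lambda\ge\tau$. Then
$$f(Z)\ge f(A)+\tau d\ge\tau k.\tag{5}$$
Apply (3) with $U=A$ and $X=T\setminus S=T\setminus A$. The set $A\cup B\cup X$ is the disjoint union of $T$, $A\setminus T$, and $B\setminus A$, because $B\setminus A\subseteq D$. Every $i\in S$ has $f(i)\ge\tau$. Hence,
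$$V+(1-c)\tau\big(|A\setminus T|+|B\setminus A|\big)\le f(A\cup B\cup X)\le f(A)+\tau|B\setminus A|+\tau|X|.$$
Moreover, $|X|\le k-|T\cap A|=|A\setminus T|+d$. Together with (5), this yields
$$V\le f(A)+\tau d+c\tau\big(|A\setminus T|+|B\setminus A|\big)\le f(Z)+c\tau k\le(1+c)f(Z).$$

The statement about the approximation factor follows from (1). □

## 4. An upper bound for deterministic algorithms.

The factor $\frac12$ is optimal even with respect to the weaker benchmark $\mathrm{OPT}$, and even if the second stage may use unlimited computation.

**Theorem 2.** *Let $q,k,w$ be positive integers with $22q^2\le w\le k/2$, and let $j:=\lfloor w/(22q^2)\rfloor$. Consider a deterministic algorithm that, on instances with these parameters and $n\le4k$, makes fewer than $2^j$ queries before choosing its initial solution. Its approximation factor on these instances is at most*
$$\frac1{2-w/k}+\frac1q.$$

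*Proof.* Put $r:=qj$, $\gamma:=(k-w)/r$, and $M:=2k-w$. Let $I$ be the disjoint union of sets $E$ and $L$ with $|E|=w+r$ and $|L|=3k$. Run the first stage on
$$f_0(U):=\min\{M,\ \gamma|U\cap E|+|U\cap L|\}.$$
Let $S$ be its output, and put $C:=S\cap L$.

Let $J$ be a uniformly random $r$-subset of $E$. For a query $U$ with $|U\cap E|<4r$,
$$\Pr[|U\cap J|\ge j]\le\binom{4r}{j}\Big(\frac rw\Big)^j\le\Big(\frac{4eq^2j}{w}\Big)^j\le2^{-j}.$$
We can therefore fix $J$ so that $|U\cap J|<j$ for all such queries. With $K:=\max\{k-w,|C|\}+\gamma j$, define
$$f(U):=\min\Big\{M,\ \gamma|U\cap(E\setminus J)|+|U\cap(L\setminus C)|+\min\{K,\ \gamma|U\cap J|+|U\cap C|\}\Big\}.$$
Sums of monotone submodular functions, and their truncations by constants, are monotone and submodular. Thus $f_0$ and $f$ are valid objective functions.

The two functions agree on every query $U$. If $|U\cap E|\ge4r$, then $\gamma|U\cap(E\setminus J)|\ge3(k-w)\ge M$, so both values equal $M$. Otherwise, $\gamma|U\cap J|+|U\cap C|\le K$, so the inner truncation has no effect. Consequently, the algorithm also chooses $S$ for $f$.

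Let the adversary delete $D=E\setminus J$. The survivors lie in $J\cup C$, and the number of replacements is at most $\min\{w,k-|C|\}$. Hence every ultimate solution has value at most
$$K+\min\{w,k-|C|\}=k+\gamma j\le k+k/q.$$

Now consider an initial solution consisting of $r$ elements of $E$ and $k-r$ elements of $L\setminus C$. After any $w$ deletions, at least $r$ elements of $E$ and at least $k$ elements of $L\setminus C$ remain. Each lost element can thus be replaced by one of the same kind. The resulting set has value $\gamma r+k-r$, because $\gamma r\le K$. So $\mathrm{OPT}\ge2k-w-r$.

Finally, $r\le k/(44q)$. With $b:=2-w/k\in[\frac32,2]$, the ratio is at most
$$\frac{1+1/q}{b-1/(44q)}\le\frac1b+\frac1q.\qquad\square$$

Taking $w=\lceil\sqrt k\,\rceil$, fixing a large $q$, and letting $k$ grow gives the following consequence.

**Corollary 1.** *The best approximation factor for RSMC of a deterministic algorithm with polynomially many value queries is exactly $\frac12$.*

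## 5. RSMC beyond one half.

### 5.1. An algorithm with two weights.

When $\delta$ is bounded away from zero, greedy recovery gains more than the factor $\frac12$ requires. We use this slack to give the first $m$ chosen elements a larger weight, of up to $\mu$ times the final threshold.

Given a set $H$ and numbers $\theta_0$ and $\mu\ge1$, define for $x\ge0$
$$y^x(B):=\min\{\theta_0,\mu x\}\,|B\cap H|+x\,|B\setminus H|.$$
The corresponding score is
$$\sigma'(i|S):=\max\{x\ge0:\ y^x(B)+x\le f(B+i)\text{ for all }B\subseteq S\}.$$

**Algorithm 3:**

*Input:* $I$, $f$, $k$, an integer $1\le m<k$, and $\mu\ge1$. *Output:* Sets $H\subseteq S$ and weights on $S$.

1. Let $H$ and $\theta_0$ be returned by Algorithm 2 with cardinality parameter $m$. Set $S\leftarrow H$.
2. While $|S|<k$: choose $i\in I\setminus S$ maximizing $\sigma'(i|S)$, set $\tau\leftarrow\sigma'(i|S)$, and set $S\leftarrow S+i$.
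3. Return $H$, $S$, $\tau$, $\theta:=\min\{\theta_0,\mu\tau\}$, and $y:=y^\tau$.

**Lemma 4.** *The output of Algorithm 3 satisfies $\tau\le\theta\le\mu\tau$, and $(S,y)$ is $\tau$-saturated.*

*Proof.* For each $B$, the function $x\mapsto y^x(B)+x$ is continuous and strictly increasing. By Lemma 3, each $i\notin H$ has a set $B\subseteq H$ with $f(B+i)\le y^{\theta_0}(B)+\theta_0$. All scores in Line 2 are therefore at most $\theta_0$. This gives $\tau\le\theta\le\mu\tau$.

If $B\subseteq H$, then $y(B)\le\theta_0|B|\le f(B)$. For any other $B\subseteq S$, its last inserted element had a score $x\ge\tau$, since scores do not increase. Thus $y(B)\le y^x(B)\le f(B)$, and the pair is admissible.

An element $i\notin S$ had a score $x\le\tau$ in the last iteration. By continuity, some constraint is tight at $x$. For the corresponding set $B$, we have $f(B+i)=y^x(B)+x\le y(B)+\tau$. Hence $h(i)\le\tau$. □

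The next lemma shows that either surplus weight or a small residual function improves the guarantee.

**Lemma 5.** *Let $(S,y)$ be returned by Algorithm 3, with residual function $h$. Let $s\ge0$ and $a>0$ satisfy*
$$y(S)\ge(1+s)\tau k\qquad\text{and}\qquad h(X)\le a\tau k\ \text{ for all }X\subseteq I\setminus S\text{ with }|X|\le k.$$
*With $S$ as the initial solution, every $D\subseteq I$ satisfies*
$$V-f(Z)\le\frac{\mu\,e^{a/\mu-1}}{1+s+a}\,V.$$
*The choice $a=1$ is always valid.*

*Proof.* The last statement follows from Lemmas 2 and 4. Since $y(S\cap D)\le\mu\tau d$, Inequality (4) with $X=T\setminus S$ and admissibility give
$$\Gamma\le(a+\mu\delta)\tau k\qquad\text{and}\qquad f(A)\ge(1+s-\mu\delta)\tau k.$$
If $\mu\delta\le1+s$, then $V=\Gamma+f(A)\ge\Gamma+\frac{1+s-\mu\delta}{a+\mu\delta}\Gamma$, that is,
$$\Gamma\le\frac{a+\mu\delta}{1+s+a}\,V.$$
If $\mu\delta>1+s$, the same inequality follows from $\Gamma\le V$. Now apply Lemma 1 and (2). □

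As a first application, we improve on $\frac12$ deterministically when $w$ is linear in $k$.

**Theorem 3.** *Let $k\ge2$, $m=\min\{w,\lfloor k/2\rfloor\}$, $t=m/k$, and $\mu=1+t/2$. Algorithm 3, followed by Algorithm 1, has approximation factor at least $\frac12+\frac{t^2}{18}$.*

*Proof.* **Case 1:** Assume $\theta=\mu\tau$. Then Lemma 5 applies with $a=1$ and $s=t^2/2$. From $\ln(1+x)-\frac x{1+x}\le\frac{x^2}2$ for $x\ge0$, we get $\mu e^{1/\mu-1}\le e^{t^2/8}$. Since $t\le\frac12$,
$$\frac{e^{t^2/8}}{2+t^2/2}\le\frac{1+0.13\,t^2}{2+t^2/2}=\frac12-\frac{0.12\,t^2}{2+t^2/2}\le\frac12-\frac{t^2}{18}.$$
The claim follows from (1).

**Case 2:** Assume $\theta=\theta_0<\mu\tau$. By Lemma 3, the set $H$ with uniform weight $\theta$ is $\theta$-saturated. As $|H|\le w$, Inequality (1) and Inequality (4) with $U=\emptyset$ give
$$\mathrm{OPT}\le V(H)\le\theta(m+k)\le\tfrac{15}8\tau k.$$
Thus $f(A)\ge\tau(k-d)\ge\frac8{15}(1-\delta)\mathrm{OPT}$. For $|D|\le w$, Lemma 1 together with (1) and (2) yields
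$$f(Z)\ge(1-e^{-\delta})V+e^{-\delta}f(A)\ge\Big(1-e^{-\delta}\,\frac{7+8\delta}{15}\Big)\mathrm{OPT}\ge\Big(1-\frac8{15}e^{-1/8}\Big)\mathrm{OPT}.$$
The last factor exceeds $0.52>\frac12+\frac1{72}$. □

### 5.2. A randomized algorithm for any number of deletions.

The next algorithm returns the set of Algorithm 3 if one of two tests, both based on Lemma 5, certifies it. Otherwise, it has found valuable elements outside that set. It then keeps $H$ and fills every other position by a coin flip.

**Algorithm 4:**

*Input:* $I$, $f$, and $k\ge2$. *Output:* An initial solution.

1. Run Algorithm 3 with $m=\lceil2k/5\rceil$ and $\mu=1.06$. Put $\ell:=k-m$, write $S\setminus H=\{p_1,\dots,p_\ell\}$, and let $h$ be the residual function of $(S,y)$.
2. If $\theta=1.06\,\tau$, return $S$.
3. Adjoin $\ell$ dummy elements that never affect the value of $f$ or $h$. Set $G_0\leftarrow\emptyset$.
4. For $j=1,\dots,\ell$: choose $g_j\notin S\cup G_{j-1}$ maximizing $a_j:=h(g_j|G_{j-1})$, and set $G_j\leftarrow G_{j-1}+g_j$.
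5. If $h(G_{j-1})+ka_j\le0.97\,\tau k$ for some $j$, return $S$.
6. Independently for each $j$, put one of $p_j$ and $g_j$, chosen uniformly, into a set $Q$.
7. Return $S':=(S\cup G_\ell)\setminus Q$, omitting dummy elements.

**Theorem 4.** *For all sufficiently large $k$, the following holds with probability $1-e^{-\Omega(k)}$: Algorithm 4, followed by Algorithm 1, satisfies*
$$f(Z)\ge0.5051\,V(D)\qquad\text{for all }D\subseteq I\text{ simultaneously.}$$
*All implicit constants are absolute. Consequently, RSMC admits a randomized polynomial-time algorithm with approximation factor at least $0.505$ for all $k$ and $w$.*

We prepare the proof by examining a run that reaches Line 6. In such a run, $\theta=\theta_0<1.06\,\tau$. We scale $f$ so that $\theta=1.06$, and hence $\tau>1$.

Put $u_j:=h(G_j)$. The test in Line 5 failed, so $u_j-u_{j-1}>(0.97\,\tau k-u_{j-1})/k$ for all $j$. Since $\ell/k\to0.6$ and $0.97(1-e^{-0.6})=0.4376\ldots$, all sufficiently large $k$ satisfy
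$$u_\ell\ge0.97\,(1-e^{-\ell/k})\,\tau k\ge0.437\,\tau k.$$
Let $N:=\{p_1,\dots,p_\ell,g_1,\dots,g_\ell\}$. Define weights on $H\cup N$ by
$$\bar y_i:=1.06\ \ (i\in H),\qquad \bar y_{p_j}:=1,\qquad \bar y_{g_j}:=0.437\,k\,a_j/u_\ell.$$
Lemma 4 gives $a_j\le\tau$, so $\bar y_{g_j}\le a_j/\tau\le\min\{1,a_j\}$. For $B\subseteq S$ and $X\subseteq G_\ell$, submodularity of $h$ implies
$$f(B\cup X)\ge y(B)+h(X)\ge y(B)+\sum_{g_j\in X}a_j\ge\bar y(B\cup X).$$
Thus $(H\cup N,\bar y)$ is admissible, and
$$\bar y(N)=\ell+0.437k=1.437k-m.\tag{6}$$

We will take a union bound only over the possible intersections $J=T\cap H$. All other choices of the adversary are absorbed into the following minimum. For $J\subseteq H$ and $U\subseteq N$, let
$$\varphi_J(U):=\min\{f(B)-\bar y(B):\ J\subseteq B\subseteq(H\cup N)\setminus U\}.$$
The next lemma bounds $\varphi_J$ from below by an affine function with small coefficients.

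**Lemma 6.** *For every $J\subseteq H$, there is $z\in\mathbb R^N$ with $0\le z_i\le\bar y_i$ for all $i\in N$ and*
$$\varphi_J(U)\ge\tfrac12\varphi_J(N)+z(U)-\tfrac12z(N)\qquad\text{for all }U\subseteq N.$$

*Proof.* The function $\varphi_J$ is nonnegative by admissibility and monotone increasing by definition. If $B$ and $B'$ are minimizers for $U$ and $U'$, then $B\cap B'$ is feasible for $U\cup U'$, and $B\cup B'$ is feasible for $U\cap U'$. Hence $\varphi_J$ is submodular. Removing $i$ from a minimizer for $U$ shows that $\varphi_J(U+i)\le\varphi_J(U)+\bar y_i$.

Order $N$ arbitrarily, and let $z_i$ be the marginal gain of $i$ under $\varphi_J$ with respect to its predecessors. Then $0\le z_i\le\bar y_i$ and $\varphi_J(N)=\varphi_J(\emptyset)+z(N)$. By submodularity and nonnegativity,
$$\varphi_J(U)\ge\varphi_J(\emptyset)+z(U)\ge\tfrac12\varphi_J(\emptyset)+z(U),$$
which is the claim. □

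**Lemma 7.** *With probability $1-e^{-\Omega(k)}$, the set $Q$ satisfies*
$$\bar y(Q)\le\tfrac12\bar y(N)+0.0005k\tag{7}$$
*and, for all $J\subseteq H$,*
$$\varphi_J(Q)-\bar y(Q)\ge\tfrac12\varphi_J(N)-\tfrac12\bar y(N)-0.1795k-0.53|J|.\tag{8}$$

*Proof.* The variable $\bar y(Q)$ is a sum of at most $k$ independent variables in $[0,1]$ and has mean $\frac12\bar y(N)$. By the inequality of Hoeffding (1963), (7) fails with probability at most $\exp(-2\cdot0.0005^2k)$.

Fix $J$ and take $z$ from Lemma 6. This vector does not depend on $Q$. Put $\zeta:=z-\frac12\bar y$ on $N$, and let $W_J:=\zeta(Q)-\frac12\zeta(N)$. Lemma 6 gives
$$\varphi_J(Q)-\bar y(Q)\ge\tfrac12\varphi_J(N)-\tfrac12\bar y(N)+W_J-\tfrac12\big(\bar y(Q)-\tfrac12\bar y(N)\big).$$
Given (7), it therefore suffices to show $W_J\ge-0.1792k-0.53|J|$.

The variable $W_J$ is a sum of independent variables that are uniform on $\{-r_j/2,\ r_j/2\}$, where $r_j:=|\zeta_{p_j}-\zeta_{g_j}|$. Since $|\zeta_i|\le\frac12\bar y_i$ and $\bar y_{g_j}\le1$,
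$$\sum_jr_j^2\le\sum_j\frac{(1+\bar y_{g_j})^2}4\le\sum_j\frac{1+3\bar y_{g_j}}4\le\frac{0.6+3\cdot0.437}4\,k=0.47775k.$$
Consequently,
$$\mathbb E\big[e^{-2W_J}\big]=\prod_j\cosh r_j\le\exp\Big(\tfrac12\sum_jr_j^2\Big)\le e^{0.2389k}.$$
By Markov's inequality,
$$\Pr\big[W_J<-0.1792k-0.53|J|\big]\le e^{-0.1195k-1.06|J|}.$$
We have $\ln(1+e^{-1.06})<0.2975$ and $m\le0.4k+1$. Summing over all $J\subseteq H$ thus bounds the failure probability by
$$e^{-0.1195k}(1+e^{-1.06})^m\le e^{0.3-0.0005k}.\qquad\square$$

*Proof of Theorem 4.* We show that $V-f(Z)\le0.4949\,V$ for all $D$.

**Case 1:** The algorithm returns in Line 2. Then $y(S)=\tau k+0.06\,\tau m\ge1.024\,\tau k$. Lemma 5 with $s=0.024$ and $a=1$ gives the coefficient
$$\frac{1.06\,e^{1/1.06-1}}{2.024}=0.49489\ldots$$

**Case 2:** The algorithm returns in Line 5, because of an index $j$. By Lemma 2(a) and the greedy choice of $g_j$, every $X\subseteq I\setminus S$ with $|X|\le k$ satisfies $h(X)\le h(G_{j-1})+ka_j\le0.97\,\tau k$. Lemma 5 with $s=0$ and $a=0.97$ gives the coefficient
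$$\frac{1.06\,e^{0.97/1.06-1}}{1.97}=0.49427\ldots$$

**Case 3:** The algorithm returns in Line 7. Use the scaling above, and fix an outcome $Q$ satisfying (7) and (8). Let $D\subseteq I$ be arbitrary. Now $A=S'\setminus D$ and $d=|S'\cap D|$. We keep the dummy elements of $S'$ in $A$ for the analysis, since they affect neither $f(A)$ nor $d$. Every weight is at most $1.06$, so
$$\bar y(A)\ge1.06m+\bar y(N)-\bar y(Q)-1.06d.\tag{9}$$

Put $J:=T\cap H$, and note that $J\subseteq H\setminus D\subseteq A$. Since $\theta_0=1.06$, Lemma 3 shows that $H$ with uniform weight $1.06$ is $1.06$-saturated. Applying (4) to this pair with $X=T\setminus H$ gives
$$V\le f(B)+1.06\,(m-|B|)+1.06\,(k-|J|)\qquad\text{whenever }J\subseteq B\subseteq H.\tag{10}$$
We derive three lower bounds on $f(A)$.

**Bound 1:** By admissibility, (6), (7), (9), and $m\ge0.4k$,
$$f(A)\ge\bar y(A)\ge0.56m+0.718k-1.06d\ge0.942k-1.06d.$$

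**Bound 2:** Inequality (10) with $B=H\setminus D$ gives
$$f(A)\ge V-1.06k-1.06d.$$

**Bound 3:** Inequality (10) also implies $\varphi_J(N)\ge V-1.06(m+k-|J|)$. The set $A$ is feasible in the definition of $\varphi_J(Q)$, so $f(A)\ge\bar y(A)+\varphi_J(Q)$. Using (8), (9), and then (6), we obtain
$$\begin{aligned}
f(A)&\ge1.06m+\tfrac12\bar y(N)+\tfrac12\varphi_J(N)-0.1795k-0.53|J|-1.06d\\
&\ge\tfrac12V+0.03m+0.009k-1.06d\\
&\ge\tfrac12V+0.021k-1.06d.
\end{aligned}$$
The terms involving $|J|$ cancel. Thus the budget that $T$ spends on $J$ pays for the $J$-dependent part of the union bound.

We claim that the three bounds imply
$$\Gamma\le\max\Big\{\frac{0.9+1.06\,\delta}{1.842},\ \frac{1.06+1.06\,\delta}{2.15}\Big\}\,V.\tag{11}$$

- If $V\le1.842k$, then Bound 1 and $f(A)\ge0$ give $f(A)\ge(0.942-1.06\,\delta)V/1.842$. This yields the first term.
- If $V\ge2.15k$, then Bound 2 yields the second term.
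- In between, Bound 3 gives $\Gamma/V\le\frac12+(1.06\,\delta-0.021)k/V$. This expression is monotone in $V$. Its values at the two endpoints are $(0.9+1.06\,\delta)/1.842$ and $(1.054+1.06\,\delta)/2.15$.

This proves (11). By Lemma 1 and (2),
$$V-f(Z)\le\max\Big\{\frac{1.06\,e^{0.9/1.06-1}}{1.842},\ \frac{1.06}{2.15}\Big\}V=\max\{0.49483\ldots,\ 0.49302\ldots\}\,V.$$
Together with Lemma 7, the three cases prove the first statement.

For the second statement, choose an absolute constant $k_0$ such that the first statement holds with probability at least $0.9999$ for all $k\ge k_0$. For these $k$, Inequality (1) gives
$$\mathbb E\big[\min_Df(Z)\big]\ge0.9999\cdot0.5051\,\mathrm{OPT}\ge0.505\,\mathrm{OPT}.$$
For $k<k_0$, there are only $n^{O(k_0)}$ triples $(S,D,R)$, because $w\le k$. Enumerating them solves the instance exactly in polynomial time. □

## 6. Conclusion.

RSMC has a constant-factor approximation without any restriction on the number of deletions. With polynomially many value queries, the optimal deterministic factor is exactly $\frac12$, and a greedy algorithm that does not know $w$ attains it. Randomization raises the factor to at least $0.505$, even against an adversary who sees the initial solution.

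We do not claim that $0.505$ is optimal, and the constant $k_0$ in its proof is large. The optimal randomized factor remains open, as does the optimal deterministic factor for a fixed positive ratio $w/k$.

## A. Appendix: Running times.

Each evaluation of a residual function is one submodular minimization. It remains to compute the scores $\sigma$ and $\sigma'$, for which we use the method of Dinkelbach (1967).

**Lemma 8.** *Let $F$ be submodular, and let $b$ be a positive set function that is a constant plus a modular function. If $b$ takes at most $K$ values, then $\min_BF(B)/b(B)$ can be computed with at most $K+1$ submodular minimizations.*

*Proof.* Start with $x=F(\emptyset)/b(\emptyset)$ and minimize $F-xb$. Since $x$ is the ratio of some set, the minimum is at most zero. If it is zero, then $x$ is optimal. Otherwise, let $B$ be a minimizer and repeat with $x':=F(B)/b(B)<x$.

Suppose that the next minimizer $B'$ also has a negative value. Then
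$$F(B')-x'b(B')<F(B)-x'b(B)\qquad\text{and}\qquad F(B)-xb(B)\le F(B')-xb(B').$$
Adding these inequalities gives $b(B')<b(B)$. Hence at most $K$ minimizations have a negative value. □

Lemma 8 applies directly to $\sigma$. In the definition of $\sigma'$, the minimum $\min\{\theta_0,\mu x\}$ selects the same argument for all $B$. Thus $x$ is feasible exactly when one of the two arguments makes all constraints hold. It follows that
$$\sigma'(i|S)=\max\Big\{\min_{B\subseteq S}\frac{f(B+i)}{\mu|B\cap H|+|B\setminus H|+1},\ \min_{B\subseteq S}\frac{f(B+i)-\theta_0|B\cap H|}{|B\setminus H|+1}\Big\}.$$
Both denominators take at most $(k+1)^2$ values. Algorithms 1–4 make $O(nk)$ evaluations of $f$, $h$, $\sigma$, and $\sigma'$, so they all run in polynomial time.
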